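# THE OPTIMAL DETERMINISTIC RATE FOR NON-LIPSCHITZ HÖLDER VARIATIONAL INEQUALITIES IN THE SUPREMUM NORM: MONOTONE AND UNIFORMLY NONVANISHING QUASIMONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities on bounded convex sets in spaces with the supremum norm, such as $\ell_\infty^d$, $c_0$, $C[0,1]$ and $L_\infty$. We propose a nested self-adaptive method without linesearch. Let the operator be Hölder continuous of order $\nu\in(0,1]$, and either monotone, or quasimonotone and bounded away from zero on the feasible set. Then $N$ evaluations yield a point with gap $O((\log N)^{-\nu})$, with a constant independent of the dimension. For $\nu<1$, no deterministic method has a better dimension-free rate, even for monotone operators on a ball. With one additional step, the method reaches any accuracy $\varepsilon$ for every uniformly continuous quasimonotone operator, without a Minty solution or a nonvanishing condition. The number of evaluations is again explicit and dimension-free, and for Hölder operators it is at most doubly exponential in $\varepsilon^{-1/\nu}$.

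**Keywords.** Non-Lipschitz operators; Nonreflexive Banach spaces; Oracle complexity; Quasimonotone variational inequalities.

## 1. INTRODUCTION

Let $E$ be a real Banach space, let $C\subset E$ be nonempty, bounded, closed and convex, and let $A:E\to E^*$. The variational inequality problem (VIP) asks for a point $x\in C$ at which

$$\operatorname{gap}(x):=\sup_{z\in C}\langle Ax,x-z\rangle$$

vanishes. In a nonreflexive space such a point need not exist, even for constant $A$. The task is therefore to make the gap small.

The operator $A$ is called

(i) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in E$;

(ii) *quasimonotone* if $\langle Ay,x-y\rangle>0$ implies $\langle Ax,x-y\rangle\ge0$ for all $x,y\in E$;

(iii) *Hölder continuous of order* $\nu\in(0,1]$ if $\|Ax-Ay\|\le L\|x-y\|^\nu$ for some $L$ and all $x,y\in E$.

For Lipschitz quasimonotone operators in Hilbert spaces, Liu and Yang [2] obtained weak convergence of a Tseng-type method, and Alakoya et al. [3] obtained strong convergence. Mewomo et al. [1] asked for a method that works for non-Lipschitz operators in Banach spaces. They proposed one for 2-uniformly convex and uniformly smooth spaces. Their hypotheses include solvability of the dual (Minty) problem and $Ax\ne0$ on $C$, and they give no rate.

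The supremum norm is out of reach of such arguments. A function that is 1-strongly convex for the norm of $\ell_\infty^d$ varies by at least $d/2$ on the unit ball. Accordingly, the bounds for mirror-prox methods [4, 5] grow with $d$, and for discontinuous operators no dimension-free bound exists [6]. Sherman [7] overcame this obstacle for certain bilinear problems. Ene and Nguyen [8] studied coordinatewise adaptive steps for monotone problems, with bounds that depend on the dimension in this setting. Under the Minty condition there is an algorithm that is polynomial in $d$ [9], while general affine problems on a box are PPAD-complete; see [10].

Convex minimization behaves better. If $A$ is the Hölder gradient of a convex function, the conditional gradient method has rate $O(N^{-\nu})$ in every norm [11]. This is nearly optimal in the supremum norm [12]. For monotone operators, convergence of that method is studied in [13], but I know of no published dimension-free rate in the supremum norm, for this or any other method.

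*Question. Can non-Lipschitz monotone and quasimonotone VIPs be solved in the supremum norm at a cost independent of the dimension? If so, what is the best rate?*

This paper proves the following statements, in which cost means the number of evaluations of $A$.

- For Hölder operators that are monotone, or quasimonotone with $\inf_C\|Ax\|>0$, Algorithm 3.1 has the dimension-free rate $(\log N)^{-\nu}$ (Theorem 4.2).
- For $0<\nu<1$, this rate is optimal among deterministic methods in both classes (Theorem 5.1). In this range, monotone problems are therefore exponentially harder than convex minimization.
- Every uniformly continuous quasimonotone problem can be solved to any accuracy at an explicit dimension-free cost (Theorem 4.1). No Minty solution, weak continuity or nonvanishing condition is needed.

Several ingredients come from earlier work. The basic step is AdaGrad [14, 15], and subproblems on contracted copies of $C$ appear in convex minimization [16]. Lemma 2.2 is the classical Poincaré inequality for $L_1$-valued maps on expanders [17]. Related qualitative rigidity results on $c_0$ are due to Hájek [18] and Kalton [19]. The alternative in Step 3 of the algorithm is modelled on the existence proof of Aussel and Hadjisavvas [20]. The lower bound combines the resisting oracle of [6] with the monotonicity of the running maximum, which is familiar from reflection problems [21].

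The main new steps are Lemmas 4.2 and 4.3, which use quasimonotonicity to cancel the dimension-dependent term in the AdaGrad estimate, and the smoothing in Example 5.1.

Section 2 collects two known estimates. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 concludes.

## 2. PRELIMINARIES

Let $K$ be a locally compact Hausdorff space, and let $E=C_0(K)$ with the supremum norm. Up to isometry, this includes $\ell_\infty^d$, $c_0$, $\ell_\infty$, $C[0,1]$ and $L_\infty$. The dual $E^*$ is the space of finite signed Radon measures with the total variation norm.

Finitely many measures can be regarded as elements of one space $L_1(\mu)$. In particular, for $g_1,\dots,g_n\in E^*$, the measure

$$V_n=(g_1^2+\dots+g_n^2)^{1/2}$$

is defined through densities. It is the variation of the vector measure $(g_1,\dots,g_n)$. The Riesz representation theorem gives

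$$\|V_n\|=\sup\Big\{\sum_{i=1}^n\langle g_i,u_i\rangle:\ u_i\in E,\ \sum_{i=1}^nu_i^2\le1\text{ on }K\Big\}.\tag{2.1}$$

**Lemma 2.1** (cf. [14, 15]). *Let $\operatorname{diam}C\le1$. Suppose that $x_1,\dots,x_{N+1}\in C$ satisfy, for $n\le N$,*

$$\langle g_n,z-x_{n+1}\rangle+\int(x_{n+1}-x_n)(z-x_{n+1})\,dV_n\ge-\delta,\quad\forall z\in C.\tag{2.2}$$

*Then $\sum_{n=1}^N\langle g_n,x_n-z\rangle\le\frac32\|V_N\|+N\delta$ for all $z\in C$.*

*Proof.* Put $V_0=0$. The densities satisfy $g_n^2\le2V_n(V_n-V_{n-1})$. Hence

$$\langle g_n,x_n-x_{n+1}\rangle-\frac12\int(x_{n+1}-x_n)^2\,dV_n\le\|V_n\|-\|V_{n-1}\|.$$

Together with (2.2), this gives

$$\langle g_n,x_n-z\rangle\le\delta+\|V_n\|-\|V_{n-1}\|+\frac12\int\big[(x_n-z)^2-(x_{n+1}-z)^2\big]\,dV_n.$$

The sum of the last terms is at most $\frac12\sum_n\int(x_n-z)^2\,d(V_n-V_{n-1})\le\frac12\|V_N\|$. □

For $\delta>0$, a point satisfying (2.2) always exists. Any sufficiently accurate minimizer over $C$ of the convex quadratic $\langle g_n,x\rangle+\frac12\int(x-x_n)^2dV_n$ will do.

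Let $H\ge1$ be an integer. Consider the walk on $\{0,\dots,2H\}$ that moves up with probability $1/5$ and down with probability $4/5$, and stays in place when the move is blocked. It is reversible, with stationary probabilities proportional to $4^{-i}$. Let $\eta=(\eta_1,\dots,\eta_N)$ have independent stationary coordinates. Let $\eta'$ result from one independent step in every coordinate.

**Lemma 2.2** (cf. [17]). *Every map $F:\{0,\dots,2H\}^N\to E^*$ satisfies*

$$\mathbb E\|F(\eta)-\mathbb EF(\eta)\|\le5\,\mathbb E\|F(\eta)-F(\eta')\|.$$

*Proof.* Let $\Pi$ be the transition operator of one walk. Put $Df(i)=f(i+1)-f(i)$ for $0\le i<2H$, and $Df(i)=0$ otherwise. For $0\le i<2H$,

$$D\Pi f(i)=\tfrac15Df(i+1)+\tfrac45Df(i-1).$$

Thus $\Pi$ contracts the seminorm $\max_i2^{-i}|Df(i)|$ by the factor $4/5$. Every eigenvalue with a nonconstant eigenfunction therefore has modulus at most $4/5$. The same holds for the self-adjoint operator $\Pi^{\otimes N}$. For an indicator function $f$, it follows that

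$$\mathbb E|f(\eta)-f(\eta')|\ge\tfrac25\operatorname{Var}f=\tfrac15\,\mathbb E|f-\mathbb Ef|.$$

Integration over level sets extends the inequality between the outer terms to all real functions. The values of $F$ lie in one space $L_1(\mu)$, and integration with respect to $\mu$ completes the proof. □

## 3. MAIN RESULTS

The problem is subject to the following conditions.

**Assumption A:**

- (A1) $E=C_0(K)$, and $C\subset E$ is nonempty, closed and convex, with $\operatorname{diam}C\le1$.
- (A2) $A:E\to E^*$ is quasimonotone, and $\|Ax\|\le1$ on $C$.
- (A3) $\|Ax-Ay\|\le\omega(\|x-y\|)$ on $E$, where $\omega$ is finite and nondecreasing, and $\omega(t)\to0$ as $t\to0$.

A uniformly continuous operator on $E$ has a finite modulus of continuity and is bounded on bounded sets. Hence every uniformly continuous quasimonotone VIP on a bounded closed convex subset of $E$ satisfies Assumption A after scaling.

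**Assumption B:**

- (B1) $m\in(0,1]$, and $k\ge2$ is an integer with $\omega(4/k)\le m/4$.
- (B2) $J\ge0$ and $H_0,\dots,H_{J-1}\ge1$ are integers.

Set $r_0=1$ and, for $j<J$,

$$\lambda_j=\min\Big\{\frac1k,\frac{r_j}2\Big\},\qquad r_{j+1}=r_j-\lambda_j,\qquad N_j=64^{H_j},\qquad\sigma_j=\frac{320}m\Big(\omega\Big(\frac{6\lambda_j}{H_j}\Big)+2^{-H_j}\Big).$$

The radii $r_j$ are $1,1-\frac1k,\dots,\frac2k,\frac1k,\frac1{2k},\dots$. In particular, $r_j\le2^{k-j}$ for all $j$, and $\lambda_j=r_j/2$ for $j\ge k-2$.

The procedure $S_j$ below receives $b\in(1-r_j)C$. It returns $w\in C$ such that $b+r_jw$ approximately solves the VIP on the subset $b+r_jC$ of $C$.

**Algorithm 3.1.** Fix $\bar x\in C$. The output is $S_0(0)$, where $S_j(b)$ is computed as follows.

**Step 0.** If $j=J$, return $w\in C$ such that $\langle A(b+r_J\bar x),w-z\rangle\le r_J$ for all $z\in C$. Otherwise, set $x_1=\bar x$ and $n=1$.

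**Step 1.** Compute

$$v_n=S_{j+1}(b+\lambda_jx_n),\qquad w_n=\frac{\lambda_jx_n+r_{j+1}v_n}{r_j},\qquad y_n=b+r_jw_n,\qquad g_n=Ay_n.$$

**Step 2.** Choose $x_{n+1}\in C$ satisfying (2.2) with $\delta=2^{-H_j}$. If $n<N_j$, increase $n$ by one and go to Step 1.

**Step 3 (safeguard).** Put $s=r_j\sigma_j$ and $P=\operatorname{conv}\{y_1,\dots,y_{N_j}\}$. Using (2.1), choose $u_n\in E$ with

$$\sum_nu_n^2\le(3\lambda_j)^2,\qquad\sum_n\langle g_n,u_n\rangle\ge3\lambda_j\|V_{N_j}\|-N_js.\tag{3.1}$$

Define

$$c_n(z)=\big(\langle g_n,z+u_n-y_n\rangle-s\big)_+.$$

If $\sum_nc_n(z)>N_js$ for every $z\in P$, stop the entire algorithm and output a fixed point in $P$ of

$$z\longmapsto\frac{\sum_nc_n(z)y_n}{\sum_nc_n(z)}.\tag{3.2}$$

**Step 4.** Return $w_n$ for an index $n$ that minimizes $\langle g_n,x_n-v_n\rangle$.

**Remark 3.1.**

- The fixed point in Step 3 exists by Brouwer's theorem. Finding it requires no evaluation of $A$.
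- Step 3 is omitted if $A$ is monotone or $\|Ax\|\ge m$ on $C$. The remaining steps need only linear minimization and weighted projection onto $C$. For a box in $\mathbb R^d$, Step 2 clips $x_n-g_n/V_n$ coordinatewise, with $0/0=0$.
- Let $Q_j$ be the number of evaluations in a complete call of $S_j$. Then $Q_J=1$ and $Q_j=N_j(Q_{j+1}+1)$, so

$$Q_0\le2^{7(H_0+\dots+H_{J-1})}.\tag{3.3}$$

## 4. CONVERGENCE ANALYSIS

The term $\|V_N\|$ in Lemma 2.1 can be of order $N$, for example if the $g_n$ have disjoint supports. To control it, we build a random function $\xi$ that imitates each test function $u_n$ on a suitable event, while $A(z+\xi)$ stays close to its mean.

**Lemma 4.1.** *Let $N=64^H$, and let $u_1,\dots,u_N\in E$ satisfy $\sum_nu_n^2\le T^2$. On a finite probability space there are a random element $\xi$ of $E$, with $\|\xi\|\le T$, and events $\Omega_1,\dots,\Omega_N$ with the following properties.*

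(a) *If (A3) holds, then $\mathbb E\|A(z+\xi)-\mathbb EA(z+\xi)\|\le5\omega(2T/H)$ for all $z\in E$.*

(b) *For all $g\in E^*$ and all $n$, both $\mathbb E|\langle g,\xi\rangle|$ and $\mathbb E\big(|\langle g,\xi-u_n\rangle|\,\big|\,\Omega_n\big)$ are at most $T2^{-H}\|g\|$.*

(c) *If $\mathbb P(G)\ge\frac12$, then $\mathbb P(G\mid\Omega_n)\ge\frac14$ for all but at most $6\cdot4^{-H}N$ indices $n$.*

*Proof.* Take $\eta$ from Section 2, put $\phi(i)=(i-H)_+/H$, and define

$$\xi=\max_n\phi(\eta_n)u_n^+-\max_n\phi(\eta_n)u_n^-,\qquad\Omega_n=\{\eta_n=2H\}.$$

The maxima are pointwise, and $\|\xi\|\le T$. Replacing $\eta$ by $\eta'$ changes $\xi$ by at most $2T/H$ in norm. Thus (a) follows from Lemma 2.2.

We have $\mathbb E\phi(\eta_i)^2\le\mathbb P(\eta_i>H)\le4^{-H}$. Hence, at each point of $K$,

$$\mathbb E\max_i\phi(\eta_i)|u_i|\le\Big(\sum_iu_i^2\,\mathbb E\phi(\eta_i)^2\Big)^{1/2}\le T2^{-H}.$$

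The maximum on the left dominates $|\xi|$. On $\Omega_n$ we have $|\xi-u_n|\le\max_{i\ne n}\phi(\eta_i)|u_i|$, and this bound is independent of $\eta_n$. Integration against $|g|$ proves (b).

The events $\Omega_n$ are independent and have the same probability $p\ge\frac34\,16^{-H}$. Bessel's inequality for the orthonormal functions $(\mathbf 1_{\Omega_n}-p)/\sqrt{p(1-p)}$ gives

$$\sum_n\big(\mathbb P(G\mid\Omega_n)-\mathbb P(G)\big)^2\le\frac{1-p}p\operatorname{Var}\mathbf 1_G\le\frac1{4p}.$$

So at most $4/p\le6\cdot16^H$ indices are exceptional, which proves (c). □

**Lemma 4.2.** *Let Assumptions A and B hold, and let $\sigma_j\le2/k$. If Step 3 of $S_j$ outputs a point $z$, then $\|Az\|<m$.*

*Proof.* We drop the index $j$. Thus $\operatorname{diam}P\le r\le1$, $s=r\sigma\le r$ and $\lambda\le\min\{1/k,r/2\}$. Apply Lemma 4.1 to the functions in (3.1), with $T=3\lambda$.

Suppose that $\|Az\|\ge m$. Choose $e\in E$ with $\|e\|\le1$ and $\langle Az,e\rangle\ge3m/4$. Put

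$$z'=z-\tfrac s2e,\qquad g=\mathbb EA(z'+\xi).$$

Since $\|z'+\xi-z\|\le4/k$, condition (B1) gives $\|g-Az\|\le m/4$. Consequently,

$$\|g\|\le2,\qquad\langle g,z'-z\rangle\le-\frac{sm}4.\tag{4.1}$$

Let

$$Z=4r\|A(z'+\xi)-g\|+|\langle g,\xi\rangle|.$$

By Lemma 4.1(a) and (b),

$$\mathbb EZ\le20r\big(\omega(6\lambda/H)+2^{-H}\big)=\frac{sm}{16}.$$

Hence $G=\{Z\le sm/8\}$ has probability at least $1/2$. Call $n$ *regular* if $\mathbb P(G\mid\Omega_n)\ge1/4$.

Let $n$ be regular with $c_n(z)>0$. By Lemma 4.1(b) and Markov's inequality,

$$\mathbb P\big(|\langle g_n,\xi-u_n\rangle|>s/2\ \big|\ \Omega_n\big)\le\frac{3\cdot2^{-H}}\sigma<\frac14.$$

Some outcome in $G$ therefore satisfies $|\langle g_n,\xi-u_n\rangle|\le s/2$. For this outcome,

$$\langle Ay_n,z'+\xi-y_n\rangle\ge\langle g_n,z+u_n-y_n\rangle-s>0.$$

Quasimonotonicity and $\|z'+\xi-y_n\|\le4r$ now give

$$0\le\langle A(z'+\xi),z'+\xi-y_n\rangle\le\langle g,z'-y_n\rangle+\frac{sm}8.\tag{4.2}$$

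For the irregular indices we use only $\langle g,z'-y_n\rangle\ge-4r$.

Since $z$ is a fixed point of (3.2), we have $z=\sum_n\alpha_ny_n$, where $\alpha_n=c_n(z)/\sum_ic_i(z)$. From $c_n(z)\le3r$ and $\sum_ic_i(z)>Ns$ we obtain $\alpha_n\le3/(\sigma N)$. By Lemma 4.1(c), the irregular indices have total weight at most $18\cdot4^{-H}/\sigma$. Averaging with the weights $\alpha_n$ and using (4.2), we find

$$\langle g,z'-z\rangle\ge-\frac{sm}8-\frac{72r\,4^{-H}}\sigma.$$

Comparison with (4.1) gives $\sigma^2m\le576\cdot4^{-H}$. This contradicts $\sigma\ge320\cdot2^{-H}/m$. □

For a run that is not stopped in Step 3, let $e_j$ be the largest value of

$$\sup_{z\in C}\langle A(b+r_jw),w-z\rangle$$

over all calls $w=S_j(b)$ made in the run. Then $e_0$ is the gap of the output. Step 0 gives $e_J\le r_J+\omega(r_J)$.

**Lemma 4.3.** *Let Assumptions A and B hold, and suppose that the run is not stopped in Step 3. Then, for $j<J$,*

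$$e_j\le2e_{j+1}+11\sigma_j.$$

*If also $j\ge k-2$, then $e_j\le e_{j+1}+4\sigma_j$.*

*Proof.* Consider one call of $S_j$, and drop the index $j$ from its parameters. Let square brackets denote the average over $n=1,\dots,N$. Put

$$\theta=\lambda/r\le\tfrac12,\qquad W=\|V_N\|/N,\qquad d_n=\langle g_n,x_n-v_n\rangle.$$

Since $w_n=v_n+\theta(x_n-v_n)$, the index chosen in Step 4 satisfies

$$\sup_{z\in C}\langle g_n,w_n-z\rangle\le e_{j+1}+\theta[d_n].\tag{4.3}$$

Step 3 did not stop the run, so some $z\in P$ has $[c_n(z)]\le s$. Hence $[\langle g_n,z+u_n-y_n\rangle]\le2s$. Write $z=b+rp$ with $p\in C$. Using (3.1) and dividing by $r$, we obtain

$$[\langle g_n,w_n-p\rangle]\ge3\theta W-3\sigma.\tag{4.4}$$

Since $2^{-H}\le\sigma$, Lemma 2.1 gives

$$[\langle g_n,x_n-p\rangle]\le\tfrac32W+\sigma.\tag{4.5}$$

Subtracting (4.4) from (4.5) yields

$$(1-\theta)[d_n]\le\big(\tfrac32-3\theta\big)W+4\sigma.\tag{4.6}$$

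If $j\ge k-2$, then $\theta=1/2$ and $W$ cancels. The second assertion follows from (4.3).

In general, (4.5) and the definition of $e_{j+1}$ give

$$[\langle g_n,w_n-p\rangle]\le\theta\big(\tfrac32W+\sigma\big)+(1-\theta)e_{j+1}.$$

With (4.4), this implies $\frac32\theta W\le(1-\theta)e_{j+1}+\frac72\sigma$. By (4.6),

$$\theta[d_n]\le\frac{\frac32\theta W+4\theta\sigma}{1-\theta}\le e_{j+1}+11\sigma.$$

Now (4.3) proves the first assertion. □

**Theorem 4.1.** *Let Assumptions A and B hold, and put*

$$\Delta=2^k\Big(r_J+\omega(r_J)+3\sum_{j<J}\sigma_j\Big).$$

(i) *The output $\hat x$ of Algorithm 3.1 satisfies $\operatorname{gap}(\hat x)\le\max\{m,\Delta\}$.*

(ii) *If $\|Ax\|\ge m$ on $C$ and Step 3 is omitted, then $\operatorname{gap}(\hat x)\le\Delta$.*

*In particular, for every $\varepsilon\in(0,1]$, a point with gap at most $\varepsilon$ is found with a number of evaluations that depends only on $\omega$ and $\varepsilon$.*

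*Proof.* The gap never exceeds 1 on $C$. If some $\sigma_j>2/k$, then $\Delta>1$ and there is nothing to prove. Assume that $\sigma_j\le2/k$ for all $j$.

If Step 3 stops the run, Lemma 4.2 gives $\operatorname{gap}(\hat x)\le\|A\hat x\|<m$. Otherwise Lemma 4.3 applies. The factor 2 is needed on at most $k-2$ levels, so

$$e_0\le2^{k-2}\Big(e_J+11\sum_{j<J}\sigma_j\Big)\le\Delta.$$

This proves (i). Under the hypothesis of (ii), Lemma 4.2 shows that Step 3 would never stop the run. Omitting it therefore changes nothing.

For the last assertion, take $m=\varepsilon$ and choose $k$ by (B1). Then choose $J$, and finally the $H_j$, so large that $\Delta\le\varepsilon$. The cost is bounded by (3.3). □

Below, $c_\nu$ denotes positive constants that depend only on $\nu$.

**Theorem 4.2.** *Let Assumption A hold with $\omega(t)=Lt^\nu$, where $0<\nu\le1$. Given $N\ge2$, take*

$$H_j=\big\lceil2^{(J-j)/2}\big\rceil+J,$$

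*with the largest $J$ for which the right side of (3.3) is at most $N$.*

(i) *Suppose that $\|Ax\|\ge m>0$ on $C$. With $k=\max\{2,\lceil4(4L/m)^{1/\nu}\rceil\}$ and without Step 3,*

$$\operatorname{gap}(\hat x)\le\frac{c_\nu4^k(1+L)}m\,(\log N)^{-\nu}.$$

(ii) *Suppose that $A$ is monotone; it may vanish. With $k=2$ and without Step 3,*

$$\operatorname{gap}(\hat x)\le c_\nu(1+L)(\log N)^{-\nu}.$$

*In this case the algorithm uses neither $L$ nor $\nu$.*

(iii) *Without either extra hypothesis, let $m=\varepsilon\in(0,1]$, take $k$ as in (i), and include Step 3. Then $\operatorname{gap}(\hat x)\le\varepsilon$ whenever $N\ge\exp\exp(c\,\varepsilon^{-1/\nu})$, where $c$ depends only on $\nu$ and $L$.*

*Proof.* The sum $\sum_jH_j$ is at most an absolute constant times $2^{J/2}$. By the maximality of $J$, so is $\log N$. Moreover,

$$r_J\le2^{k-J},\qquad\frac{\lambda_j}{H_j}\le2^k\,2^{-J/2}\,2^{-j/2},\qquad\sum_{j<J}2^{-H_j}\le J2^{-J}.$$

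Summing a geometric series gives

$$\Delta\le c_\nu4^k(1+L)m^{-1}(\log N)^{-\nu}.$$

The choice of $k$ ensures (B1), so (i) and (iii) follow from Theorem 4.1.

For (ii), add an isolated point to $K$. On $E\oplus_\infty\mathbb R$ consider

$$\tilde C=C\times\{0\},\qquad\tilde A(x,t)=\frac{(Ax,M)}{1+M},\qquad M=1+4\omega(2).$$

This operator is monotone and has modulus $\omega/(1+M)$. On $\tilde C$ its norm lies between $m=M/(1+M)\ge1/2$ and 1, and (B1) holds with $k=2$. A run for $(A,C)$ without Step 3 is also a valid run for $(\tilde A,\tilde C)$. The two gaps differ by the factor $1+M$. Theorem 4.1(ii) and the estimate for $\Delta$, with $L/(1+M)$ in place of $L$, finish the proof. □

## 5. A WORST-CASE EXAMPLE

We now show that the rate in Theorem 4.2(i) and (ii) is optimal for $\nu<1$. The example smooths the running maximum at a scale proportional to its distance from zero. The smoothing provides Hölder continuity, and its absence at level zero ensures that each evaluation reveals only one new coordinate.

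**Example 5.1.** Let $n\ge8$ and $q=2\ln n>4$. For $w\in\mathbb R^n$ and $1\le t\le n$, define

$$\Phi_t(w)=\begin{cases}\big(\sum_{j\le t}(w_j^+)^q\big)^{1/q},&\text{if }\max_{j\le t}w_j\ge0,\\[2pt]-\big(\sum_{j\le t}|w_j|^{-q}\big)^{-1/q},&\text{otherwise.}\end{cases}$$

These functions are continuous and positively homogeneous, and $\Phi_1\le\dots\le\Phi_n$. Put $M_0=0$ and

$$M_t=(\Phi_t-\Phi_n+1)_+,\qquad\mu_t=M_t-M_{t-1},\qquad Bw=\sum_{t:\,\mu_t>0}\mu_t(w)\nabla\Phi_t(w).$$

The weights $\mu_t$ are nonnegative and sum to one.

When $\Phi_t\ne0$, let $\epsilon$ be its sign. Put $\pi^t_j=|w_j/\Phi_t|^{\epsilon q}$ if $j\le t$ and $\epsilon w_j>0$, and $\pi^t_j=0$ otherwise. Then $\pi^t$ is a probability vector, and

$$\partial_j\Phi_t=(\pi^t_j)^{1-\epsilon/q},\qquad\|\nabla\Phi_t\|_1\le n^{1/q}<2.\tag{5.1}$$

**Lemma 5.1.** *The operator $B$ is well defined, continuous and monotone, and $\|Bw\|_1\le2$. If $w_j=0$ for all $j\ge i$, then $(Bw)_j=0$ for all $j>i$.*

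*Proof.* The function $\Phi_t$ is $C^1$ where it is nonzero, and $\Phi_1=w_1$. If $t>1$, $\Phi_t=0$ and $\mu_t>0$, then $\Phi_{t-1}<0=w_t$. Near such a point, $\Phi_t$ equals $w_t$ for $w_t\ge0$ and $w_t(1+|w_t/\Phi_{t-1}|^q)^{-1/q}$ for $w_t<0$. It is again $C^1$. Thus $B$ is well defined. Its continuity and the norm bound follow from (5.1).

Each $\Phi_t$ is convex. Indeed, it is locally convex where it is nonzero, by the standard properties of power means. At a zero of $\Phi_t$, some $w_j$ with $j\le t$ vanishes, and $\Phi_t\ge w_j$ everywhere. So the continuous function $\Phi_t$ has a local supporting affine function at every point.

Let primes denote values at $w'$. Convexity gives

$$\langle Bw-Bw',w-w'\rangle\ge\sum_t(\mu_t-\mu_t')(\Phi_t-\Phi_t').$$

Since $\sum_t\mu_t=\sum_t\mu'_t$, we may replace $\Phi_t$ by $\Phi_t-\Phi_n+1$, and likewise at $w'$. This number is at most $M_t$, with equality when $\mu_t>0$. The right side is therefore at least

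$$\sum_t(\mu_t-\mu_t')(M_t-M_t')=\frac12\sum_t(\mu_t-\mu_t')^2\ge0.$$

Finally, if $w_j=0$ for $j\ge i$, then $\Phi_i=\dots=\Phi_n$. Hence $\mu_t=0$ for $t>i$. □

**Lemma 5.2.** *For $0<\nu<1$, there is $\kappa_\nu\ge1$, independent of $n$, such that*

$$\|Bw-Bw'\|_1\le\kappa_\nu\big(q\|w-w'\|_\infty\big)^\nu,\quad\forall w,w'\in\mathbb R^n.$$

*Proof.* The constants in $O(\cdot)$ are absolute. Fix $0<\rho\le1/2$ and put $\Lambda=q\ln(2/\rho)$. Set $\Phi_0=-\infty$ and $\tau=\Phi_n-1$. Then $\mu_t$ is the length of $(\Phi_{t-1},\Phi_t]\cap(\tau,\infty)$.

Let $\mu_t^\rho$ be the length that remains after $[-\rho,\rho]$ is removed, and let $B^\rho=\sum_t\mu_t^\rho\nabla\Phi_t$. This operator is continuous, and $\|B-B^\rho\|_1\le4\rho$. We claim that it is $O(\Lambda)$-Lipschitz from $\ell_\infty^n$ to $\ell_1^n$.

On each open orthant, the $\Phi_t$ are smooth and $B^\rho$ is locally Lipschitz. It suffices to bound its derivative almost everywhere there. We may exclude the points where $\Phi_t=\tau$, $|\Phi_t|=\rho$ or $|\tau|=\rho$, since nonzero level sets of positively homogeneous functions are null.

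The set $I=\{t:\Phi_t>\tau,\ |\Phi_t|>\rho\}$ consists of at most two intervals of indices, one for each sign of $\Phi_t$. Call $t$ *interior* if $t-1$ and $t$ belong to the same one. Write $p_t=\pi^t_t$. Whenever $t>1$ and $\Phi_{t-1}$, $\Phi_t$ have the same sign $\epsilon$, we have

$$|\Phi_{t-1}/\Phi_t|^{\epsilon q}=1-p_t,\qquad\pi^t_j=(1-p_t)\pi^{t-1}_j\quad(j<t).\tag{5.2}$$

Within one interval of $I$, the numbers $|\Phi_t|$ exceed $\rho$ and differ by at most one. Telescoping gives

$$\sum_{t\text{ interior}}p_t\le\sum_{t\text{ interior}}\ln\frac1{1-p_t}\le2q\ln\Big(1+\frac1\rho\Big)\le2\Lambda.\tag{5.3}$$

Fix a direction $a$ with $\|a\|_\infty\le1$, and write $\dot\Phi_t=\langle\nabla\Phi_t,a\rangle$. Then $|\dot\Phi_t|\le2$. The derivative of $B^\rho$ has two parts.

*The derivative of the weights.* Let $t_0$ be the first index with $\Phi_t>\tau$, and put $\nabla\Phi_{n+1}=0$. By summation by parts, this part equals

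$$\sum_{t\in I}\dot\Phi_t(\nabla\Phi_t-\nabla\Phi_{t+1})-\mathbf 1_{\{|\tau|>\rho\}}\dot\Phi_n\nabla\Phi_{t_0}.\tag{5.4}$$

For interior $t$, (5.1) and (5.2) show that only coordinate $t$ can increase from $\nabla\Phi_{t-1}$ to $\nabla\Phi_t$. Hence

$$\|\nabla\Phi_t-\nabla\Phi_{t-1}\|_1=2\partial_t\Phi_t+\|\nabla\Phi_{t-1}\|_1-\|\nabla\Phi_t\|_1.$$

Considering $p_t\ge n^{-2}$ and $p_t<n^{-2}$ separately gives $\partial_t\Phi_t\le p_t^{1-1/q}\le3p_t+1/n$. By (5.3), these differences have total norm $O(\Lambda)$. At most three other terms occur in (5.4), and each is $O(1)$. Thus (5.4) has $\ell_1$-norm $O(\Lambda)$.

*The derivative of the gradients.* The matrix $\sum_t\mu^\rho_t\nabla^2\Phi_t$ is positive semidefinite, so it suffices to bound its quadratic form on the unit cube. Differentiation and concavity of powers give

$$\nabla^2\Phi_t[a,a]=(q-\epsilon)|\Phi_t|\operatorname{Var}_{\pi^t}\Big(\frac{a_j}{w_j}\Big),\qquad\sum_j\frac{\pi^t_j}{w_j^2}\le\frac{n^{2/q}}{\Phi_t^2}\le\frac3{\Phi_t^2}.\tag{5.5}$$

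We show that

$$\mu_t^\rho\,\nabla^2\Phi_t[a,a]=O(p_t).\tag{5.6}$$

If $t=1$ or the sign changes at $t$, then $p_t=1$ and the variance vanishes. Otherwise put $\ell=-\ln(1-p_t)$. By (5.2),

$$\mu_t^\rho\le\Phi_t-\Phi_{t-1}\le\frac\ell q\,e^{\ell/q}|\Phi_t|.$$

If $p_t\le1/2$, then $\ell\le2p_t$, and (5.6) follows from (5.5). If $p_t>1/2$, then (5.5) gives $w_t^{-2}\le6\Phi_t^{-2}$. In this case the variance is at most

$$\sum_{j<t}\pi^t_j\Big(\frac{a_j}{w_j}-\frac{a_t}{w_t}\Big)^2\le2e^{-\ell}\Big(\frac3{\Phi_{t-1}^2}+\frac6{\Phi_t^2}\Big)\le\frac{18\,e^{-\ell+2\ell/q}}{\Phi_t^2}.$$

The left side of (5.6) is then $O(\ell e^{-\ell+3\ell/q})=O(1)$, because $q>4$. This proves (5.6).

All but at most four indices with $\mu_t^\rho>0$ are interior. By (5.3) and (5.6), the second part is also $O(\Lambda)$, which proves the claim.

With $h=q\|w-w'\|_\infty$, we have obtained

$$\|Bw-Bw'\|_1\le O\big(h\ln(2/\rho)\big)+8\rho.$$

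If $0<h\le1/2$, take $\rho=h$ and use $\nu<1$. If $h>1/2$, use $\|Bw-Bw'\|_1\le4$. □

In the next theorem, a method may evaluate $A$ anywhere in $E$ and may process the exact answers in any deterministic way.

**Theorem 5.1.** *Let $0<\nu<1$ and $N\ge7$. Suppose that $K$ has at least $(N+2)^2$ points, and let $C=\{x\in E:\|x\|\le1/2\}$. For every deterministic method that makes at most $N$ evaluations and returns $\hat x\in C$, there is a monotone operator $A:E\to E^*$ with*

$$\|Ax-Ay\|\le\|x-y\|^\nu,\qquad\tfrac12\le\|Ax\|\le1,\qquad\forall x,y\in E,$$

*such that*

$$\operatorname{gap}(\hat x)\ge\sup_{z\in C}\langle Az,\hat x-z\rangle\ge c_\nu(\log N)^{-\nu}.$$

*Proof.* Put $n=N+1$. We may assume that there are exactly $N$ queries $x_1,\dots,x_N$, and we write $x_n=\hat x$. Choose disjoint sets $K_1,\dots,K_n\subset K$ of $n+1$ points each, and one further point $o$. For measures $f_j$ of norm one supported on $K_j$, define

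$$Fx=8\big(\langle f_j,x\rangle\big)_{j\le n},\qquad Ax=\gamma F^*B(Fx)+\tfrac12\delta_o,\qquad\gamma=\frac1{64\kappa_\nu q^\nu}.$$

By Lemmas 5.1 and 5.2, this operator is monotone and satisfies both norm conditions, whatever the $f_j$ are.

When the method presents $x_i$, choose $f_i$ so that it annihilates $x_1,\dots,x_i$. This is possible because $K_i$ has more than $i$ points. All later $f_j$ will also annihilate $x_i$. Thus $(Fx_i)_j=0$ for $j\ge i$, and Lemma 5.1 shows that $Ax_i$ is determined by $f_1,\dots,f_i$. The answers given in this way agree with the final operator.

Let $w^*=(-4,\dots,-4,-1)$. Then $\Phi_{n-1}(w^*)\le-4n^{-1/q}<-2$ and $\Phi_n(w^*)\ge-1$. Hence $Bw^*=\nabla\Phi_n(w^*)$, which is a nonnegative vector. At $w^*$ we have

$$\pi^n_n=\big(1+(n-1)4^{-q}\big)^{-1}\ge\tfrac12,$$

so $(Bw^*)_n\ge1/4$. Since $F\hat x\in[-4,4]^n$ and $(F\hat x)_n=0$, it follows that

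$$\langle Bw^*,F\hat x-w^*\rangle\ge\tfrac14.$$

By Urysohn's lemma, there is $z\in C$ with $z=\frac18w_j^*\operatorname{sign}f_j$ on each $K_j$ and $z(o)=\hat x(o)$. Then $Fz=w^*$, and

$$\langle A\hat x,\hat x-z\rangle\ge\langle Az,\hat x-z\rangle\ge\frac\gamma4\ge c_\nu(\log N)^{-\nu}.\qquad\square$$

## 6. CONCLUSION

For Hölder operators of order $0<\nu<1$ in the supremum norm, the optimal dimension-free rate of deterministic methods is $(\log N)^{-\nu}$. This holds for monotone operators, and for quasimonotone operators that are bounded away from zero on the feasible set. With the safeguard, the same method solves every uniformly continuous quasimonotone problem on a bounded convex set to any accuracy, at a dimension-free cost.

These results concern the gap and the number of evaluations. They assert neither norm convergence of iterates nor a bound on arithmetic cost. Three questions are not settled here:

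- whether the rate $1/\log N$ is optimal for Lipschitz operators;
- whether randomization can improve the rate;
- whether the doubly exponential bound in Theorem 4.2(iii), for quasimonotone operators that may vanish, can be lowered to the single exponential order that Theorem 5.1 requires for $\nu<1$.
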